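# Replication without new cases: inference after variable selection in case-cohort studies of rare events

Claude

*Autonomous unpublished manuscript*

## Summary

Intervals computed after variable selection in a case-cohort study rely on an oracle property that fails when some effects are weak, and new cases for a replication are seldom available. We show that new noncases can serve instead. The selected covariates are measured on a second subcohort, which is compared with the cases and the first subcohort taken together. We assume a rare event and a sparse proportional hazards model with bounded covariates and relative risks. The resulting intervals are asymptotically valid after selection, with no lower bound on the nonzero effects and with possibly far more covariates than subjects. Selection may use all the original data through any rule based on the pseudo-partial likelihood, provided that the chosen model fits adequately and did not win a near tie. For penalized likelihood methods, both provisos hold under slightly stronger rate conditions after a vanishing random tie-break. In fixed dimension and without loss to follow-up, the estimator carries exactly the information that the second subcohort adds to the study, and for a rich enough list of candidate covariates this cannot be improved uniformly over rules. With weak effects and one noncase per case, the replication approaches the precision of the original study as the second subcohort grows.

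*Some key words:* Case-cohort design; Diverging number of parameters; Post-selection inference; Replication; Survival analysis; Variable selection.

## 1. Introduction

A case-cohort study (Prentice, 1986) measures expensive covariates on the subjects who fail, called cases, and on a random subcohort. The proportional hazards model is then fitted by a pseudo-partial likelihood (Self & Prentice, 1988; Kalbfleisch & Lawless, 1988). Ni et al. (2016) added the penalty of Fan & Li (2001) and proved an oracle property with a diverging number of covariates. Their inference requires every nonzero effect to be well above the noise level. They noted that, without such a condition, the distribution of a post-selection estimator is irregular (Leeb & Pötscher, 2006), and they recommended that findings be replicated. For a rare disease, however, the original study has usually used every available case.

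Existing remedies have a price. Data splitting (Cox, 1975) takes cases away from selection. Randomization adds noise of the same order as the sampling error (Tian & Taylor, 2018; Rasines & Young, 2023; Leiner et al., 2025; Perry et al., 2026). Neither can be applied after selection has been carried out. Conditioning on the selection event (Lee et al., 2016; Taylor & Tibshirani, 2018) requires a description of that event, and simultaneous inference (Berk et al., 2013) widens intervals increasingly with the dimension. Debiased estimators (Yu et al., 2021) concern coefficients specified in advance.

The case-cohort design offers another route. Suppose that effects are weak and that the cases and the subcohort are equally numerous, with covariate means $\bar Z_c$ and $\bar Z_1$. The usual analysis is based on $\bar Z_c-\bar Z_1$. The sum $\bar Z_c+\bar Z_1$ is nearly uncorrelated with this difference, and it goes unused because the population mean is unknown. A second subcohort, with mean $\bar Z_2$, estimates that mean. Then $\bar Z_c+\bar Z_1-2\bar Z_2$ estimates the same effect as $\bar Z_c-\bar Z_1$, and has about the same variance if the second subcohort is large. Only the selected covariates need to be measured on it.

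Orthogonality of nested comparisons is classical, and related ideas underlie evidence factors (Rosenbaum, 2010) and independent filtering (Dai et al., 2012). The closest proposal is that of Liley (2018), who considered partial replication of genetic association tests using new controls only. Two difficulties remain in regression. Orthogonality must hold against the scores of all covariates, in the presence of strong effects and censoring. Also, zero correlation must be converted into validity after a choice among very many models. High-dimensional normal approximations (Chernozhukov et al., 2017) concern special sets and have additive errors, which cannot be summed over so many models. The limit theorem of Rasines & Young (2023) needs a convex selection event whose probability is not too small, and the asymptotic theory of Perry et al. (2026) is for fixed dimension.

We construct an estimator with the required orthogonality. We then prove an inequality, Lemma A1, that turns orthogonality into approximate independence for arbitrary Borel sets, with a multiplicative error and logarithmic dependence on dimension. Theorems 1 and 2 give validity after selection, and Theorem 3 gives optimality.

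## 2. Pseudo-partial likelihood with two subcohorts

The cohort consists of $n$ independent and identically distributed subjects. Each has a time-fixed covariate vector $Z\in\mathbb R^d$, a failure time $T$ and a censoring time $C\le\tau$, with $T$ and $C$ independent given $Z$. The hazard is $\lambda_0(t)\exp(\beta_0^{\rm T}Z)$, with cumulative baseline hazard $\Lambda_0$. Write $X=\min(T,C)$, $\Delta=I(T\le C)$ and $Y(t)=I(X\ge t)$. Let $\pi={\rm pr}(\Delta=1)$, so that $N=n\pi$ is the expected number of cases. All these quantities may depend on $n$.

Independently of everything else, each subject is assigned to the first subcohort with probability $\alpha_1$, to the second with probability $\alpha_2$, and otherwise to neither. The indicators are $\xi_{1i}$ and $\xi_{2i}$. The first-stage data comprise $(X_i,\Delta_i,\xi_{1i})$ for everyone, and $Z_i$ for the cases and the first subcohort. For $a=1,2$, define

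$$
\rho_{ai}(t)=\Delta_i+\frac{(1-\Delta_i)\xi_{ai}}{\hat\alpha_a(t)},\qquad
\hat\alpha_a(t)=\frac{\sum_l(1-\Delta_l)\xi_{al}Y_l(t)}{\sum_l(1-\Delta_l)Y_l(t)},
$$

where a ratio with zero denominator is set to zero. The pseudo-partial likelihood used by Ni et al. (2016) is

$$
\tilde\ell(b)=\sum_i\Delta_i\Big[b^{\rm T}Z_i-\log\sum_l\rho_{1l}(X_i)Y_l(X_i)e^{b^{\rm T}Z_l}\Big].
$$

Let $w_{ai}(b,t)$ be proportional to $\rho_{ai}(t)Y_i(t)e^{b^{\rm T}Z_i}$ and sum to one over $i$. For a function $g$ of the covariates, put

$$
\bar g_a(b,t)=\sum_iw_{ai}(b,t)g(Z_i),\qquad U_a(g,b)=\sum_i\Delta_i\{g(Z_i)-\bar g_a(b,X_i)\}.
$$

The gradient of $\tilde\ell$ is $U_1(g,b)$ with $g(z)=z$. We write $|\cdot|_q$ for the $\ell_q$ norm, $|b|_0$ for the number of nonzero components of $b$, and $v^{\otimes2}=vv^{\rm T}$.

## 3. Inference after variable selection

### 3·1. Selection rules

Let $\mathcal B=\{b:|b|_0\le k,\ |b|_1\le C_1\}$, where $k\ge1$ may diverge and $C_1$ is a constant. We call $D(b)=\max_{\mathcal B}\tilde\ell-\tilde\ell(b)$ the deviance, and compare two deviance functions through

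$$
{\rm dist}(D^*;D)=\sup_{b\in\mathcal B}\frac{|D^*(b)-D(b)|+N^{-1/2}|\nabla D^*(b)-\nabla D(b)|_\infty}{1+D(b)}.
$$

A selection rule is any measurable function of the first-stage data that returns a set $\hat S$ of at most $k$ covariates. Given a tolerance $\kappa_n\le1$, call the selection *decisive* if every first-stage dataset whose deviance $D^*$ satisfies ${\rm dist}(D^*;D)\le\kappa_n$ leads to the same model. Thus a decisive selection is determined by the pseudo-partial likelihood and is not a near tie.

Let $\tilde\beta$ minimize $D$ over the members of $\mathcal B$ supported in $\hat S$, and define the event

$$
\mathcal R=\{\text{the selection is decisive and } D(\tilde\beta)\le N^{1/4}\}.
$$

The second requirement allows weak effects to be omitted but excludes grossly inadequate models.

### 3·2. The replication estimator

After $S=\hat S$ has been selected, the subvector $Z_S$ is measured on the second subcohort. Let $\hat g(z)\in\mathbb R^S$ be an instrument, specified below. Let $m_a$ be the number of noncases in subcohort $a$, and $\hat\mu_a$ the mean of $\hat g(Z)$ among them. Define

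$$
U^*(b)=U_2(\hat g,b)+m_1(\hat\mu_1-\hat\mu_2),\qquad \hat\beta=\tilde\beta_S+\hat J^{-1}U^*(\tilde\beta), \tag{1}
$$

where $\hat J=-\partial U^*(\tilde\beta)/\partial b_S^{\rm T}$, with $\hat g$ held fixed. The first term of $U^*$ is an ordinary case-cohort score based on the second subcohort. The second term removes its correlation with the first-stage scores.

The simple instrument is $\hat g(z)=z_S$, with population version $g(z)=z$. For the efficient instrument, put

$$
\theta=\frac{\alpha_1}{\alpha_1+\alpha_2},\quad p(z)=\frac{\pi e^{\beta_0^{\rm T}z}}{\alpha_1E\{(1-\Delta)e^{\beta_0^{\rm T}Z}\}},\quad f_v(z)=\frac{z-c(v)}{1+vp(z)},\quad g=f_\theta-f_1,
$$

where $c(v)$ solves $E\{f_v(Z)\mid\Delta=1\}=0$. We estimate $g_S$ by substituting $\tilde\beta$ for $\beta_0$, the observed proportion of cases for $\pi$, and $n^{-1}\sum_i(1-\Delta_i)\xi_{1i}e^{\tilde\beta^{\rm T}Z_i}$ for the denominator of $p$, and by solving for $c(v)$ among the observed cases.

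With $\bar g_2$ computed from $\hat g$, let

$$
\begin{aligned}
\hat\zeta_i={}&\Delta_i\{\hat g(Z_i)-\bar g_2(\tilde\beta,X_i)\}+(1-\Delta_i)(\xi_{1i}-m_1\xi_{2i}/m_2)\{\hat g(Z_i)-\hat\mu_2\}\\
&-(1-\Delta_i)\sum_l\Delta_lw_{2i}(\tilde\beta,X_l)\{\hat g(Z_i)-\bar g_2(\tilde\beta,X_l)\}.
\end{aligned}
$$

For a unit vector $u=u_S$, which may be chosen arbitrarily for each $S$, we estimate the variance of $u^{\rm T}\hat\beta$ by $\hat\sigma^2=\sum_i(u^{\rm T}\hat J^{-1}\hat\zeta_i)^2$.

Let $J=E[{\rm cov}\{g(Z),Z\mid X,\Delta=1\}\mid\Delta=1]$. The target and the pivot are

$$
\beta(S)=J_{SS}^{-1}(J\beta_0)_S,\qquad W=u^{\rm T}\{\hat\beta-\beta(\hat S)\}/\hat\sigma .
$$

If $S$ contains all nonzero effects, $\beta(S)$ is the vector of true coefficients. Otherwise it is a projection parameter, as in Berk et al. (2013). For the simple instrument, the projection is in the metric of the Cox information matrix.

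### 3·3. Regularity conditions

Let $L=\log(nd)$. The following conditions involve positive constants $C_1,\ldots,C_4$.

*Condition* 1. $|Z|_\infty\le1$ and $\beta_0\in\mathcal B$.

*Condition* 2. ${\rm pr}(X=\tau)\ge C_2$, and $v^{\rm T}{\rm var}(Z\mid X=\tau)v\ge C_2|v|_2^2$ whenever $|v|_0\le2k$.

*Condition* 3. $C_3\pi\le\alpha_1\le C_4\pi$ and $\alpha_2\ge C_3\pi$.

*Condition* 4. $\varepsilon_n=k^{5/2}L^{3/2}(N^{-1/4}+\pi)\to0$.

Condition 1 bounds the covariates and the relative risks. Condition 2 keeps the risk sets nondegenerate. Condition 3 makes the first subcohort comparable in size to the group of cases, while the second may be the whole remaining cohort. Condition 4 requires the event to be rare, and involves $d$ only through its logarithm. There is no condition on the smallest nonzero effect.

### 3·4. Asymptotic properties

The simple instrument allows censoring to depend on the covariates. Whenever the efficient instrument is used, we assume that $C$ is independent of $Z$. Let $\Phi$ be the standard normal distribution function and $z_\gamma=\Phi^{-1}(1-\gamma)$. Proofs are in the Appendix.

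**Theorem 1.** *Suppose that Conditions 1–4 hold and $\varepsilon_n/\kappa_n\to0$. Then, uniformly over selection rules, vectors $u_S$, collections $\mathcal A$ of nonempty models and real $z$,*

$$
{\rm pr}(\mathcal R,\ \hat S\in\mathcal A,\ W\le z)\le\Phi(z)\,{\rm pr}(\hat S\in\mathcal A)+o(1), \tag{2}
$$

*and the same holds for $-W$. Consequently,*

$$
\big|{\rm pr}(\hat S\in\mathcal A,\ W\le z)-\Phi(z)\,{\rm pr}(\hat S\in\mathcal A)\big|\le{\rm pr}(\mathcal R^c,\ \hat S\in\mathcal A)+o(1). \tag{3}
$$

By (2), an investigator who reports $u^{\rm T}\hat\beta\pm z_{\gamma/2}\hat\sigma$ whenever $\mathcal R$ occurs reports a noncovering interval with probability at most $\gamma+o(1)$, whatever the rule. This applies to a selection that has already been made. The theorem holds along every sequence of distributions satisfying the conditions, including those with effects of order $N^{-1/2}$.

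The next theorem removes the proviso $\mathcal R$ for penalized methods. Let ${\rm pen}$ be a finite nonrandom penalty such that, for some $\psi_n\ge kL$,

$$
{\rm pen}(\beta_0)-{\rm pen}(b)\le\psi_n+(\psi_nN)^{1/2}|b-\beta_0|_2\qquad(b\in\mathcal B). \tag{4}
$$

This holds with $\psi_n=O(kL)$ for the lasso, smoothly clipped absolute deviation and minimax concave penalties with slopes $O\{(NL)^{1/2}\}$. It also holds for criteria that charge $O(L)$ per covariate, including the Akaike and Bayesian information criteria. Draw independent standard exponential variables $E_1,\ldots,E_d$, and let $\hat S$ minimize

$$
\inf_{b\in\mathcal B,\ {\rm supp}(b)=S}\{D(b)+{\rm pen}(b)\}+\eta_n\sum_{j\in S}(2L-E_j). \tag{5}
$$

**Theorem 2.** *Suppose that Conditions 1–4 and (4) hold, $kL\eta_n\to0$ and $k\psi_n\varepsilon_n/\eta_n\to0$. Then the last term of (5) is $o_{\rm p}(1)$ uniformly over $|S|\le k$, and*

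$$
\sup_{\mathcal A,z}\big|{\rm pr}(\hat S\in\mathcal A,\ W\le z)-\Phi(z)\,{\rm pr}(\hat S\in\mathcal A)\big|\to0 .
$$

When $\psi_n=O(kL)$, a suitable $\eta_n$ exists if $k^3L^2\varepsilon_n\to0$. Thus a change of $o_{\rm p}(1)$ in the penalized loglikelihood makes $W$ asymptotically standard normal and independent of the selected model.

For efficiency, fix $d=k$, the distribution of $Z$, a model $S$, a unit vector $u$, and a vector $\beta_0$ supported in $S$ with $|\beta_0|_1<C_1$. Suppose that $C=\tau$ and $\alpha_a/\pi\to r_a\in(0,\infty)$. Let $\theta$, $p$ and $f_v$ now denote their limits, with $f_v$ restricted to the coordinates in $S$. Put

$$
H(v)=\lim{\rm cov}\{f_v(Z),Z_S\mid\Delta=1\},\qquad\sigma^2=u^{\rm T}\{H(\theta)-H(1)\}^{-1}u.
$$

The matrices $H(1)$ and $H(\theta)$ are the efficient information per case in case-control studies with $r_1$ and $r_1+r_2$ controls per case (Breslow et al., 2000).

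**Theorem 3.** *In this setting, suppose that Conditions 1–4 hold, $\kappa_n\to0$ and $\varepsilon_n/\kappa_n\to0$.*

(i) *With the efficient instrument, $N\hat\sigma^2\to\sigma^2$ in probability on $\mathcal R\cap\{\hat S=S\}$.*

(ii) *Suppose also that the components of $f_1(Z)$ are affine functions of $Z$. For any $s,\epsilon>0$ and $\gamma\in(0,1)$, there exist a selection rule and proportional hazards alternatives, which increase $u^{\rm T}\beta_{0S}$ by $sN^{-1/2}$, with the following properties. Under both the original distributions and the alternatives, $\liminf{\rm pr}(\hat S=S)>0$ and ${\rm pr}(\mathcal R^c,\hat S=S)\to0$. Every test based on both stages that has asymptotic level $\gamma$ given $\hat S=S$ has asymptotic power, given $\hat S=S$, at most $\Phi(s/\sigma-z_\gamma)+\epsilon$.*

By (3) and part (i), the one-sided Wald test from (1) has conditional power $\Phi(s/\sigma-z_\gamma)+o(1)$. It therefore cannot be improved uniformly over rules, even by tests tailored to the rule. The assumption in (ii) says that the candidate list is rich enough for selection to exhaust the first-stage information. It holds if $\beta_0=0$, or if $Z_S$ is categorical and the candidates span all functions of it.

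## 4. Practical implementation considerations

Decisiveness is easily checked when an information criterion has been computed for every model. Let $D_S$ be the smallest deviance in model $S$. It suffices that

$$
(1-\kappa_n)D_S+{\rm pen}(S)>(1+\kappa_n)D_{\hat S}+{\rm pen}(\hat S)+2\kappa_n\qquad(S\ne\hat S).
$$

Theorem 3 indicates how large the second subcohort should be. At $\beta_0=0$ the two instruments are equivalent, and the information in the replication is $r_2/\{r_1(1+r_1+r_2)\}$ times that in the original study. Table 1 gives some values.

Table 1. *Limiting ratio of replication information to original information at $\beta_0=0$*

| | $r_2=2$ | $r_2=4$ | $r_2=8$ | $r_2\to\infty$ |
|---|---|---|---|---|
| $r_1=1/2$ | 1·14 | 1·45 | 1·68 | 2·00 |
| $r_1=1$ | 0·50 | 0·67 | 0·80 | 1·00 |
| $r_1=2$ | 0·20 | 0·29 | 0·36 | 0·50 |

The assays at the two stages must be on the same scale, because drift between them would be mistaken for an effect.

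## 5. Discussion

Some restriction on the rule is needed. An analyst who knew the population means could select on the pooled mean of the cases and the first subcohort, which would invalidate (1). Decisiveness guards against this. Stability also underlies the method of Zrnic & Jordan (2023), where it is induced by noise and paid for by wider intervals.

We have not proved that near ties are rare without the last term of (5), and Theorem 2 concerns the global minimizer of that criterion. The powers in Condition 4 are unlikely to be sharp, and finite-sample accuracy has not been studied. Common events and time-dependent covariates are not covered. Finally, replication within a cohort protects against selection effects, but not against confounding or other biases shared by the whole cohort.

## Appendix

### Proofs of the theorems

Below, $c$ and $C$ denote positive constants depending only on $C_1,\ldots,C_4$, and $\lesssim$ denotes inequality up to such a constant. Orders of vectors and matrices refer to their largest entry. The proofs apply to arbitrary sequences of rules, which gives uniformity. Outer probability is used if $\mathcal R$ is not measurable.

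The first lemma averages over a local parameter, a device familiar from proofs of the convolution theorem. It does not require $x$ to be approximately normal. Let $A^r$ be the set of points within $\ell_\infty$ distance $r$ of $A$.

**Lemma A1.** *There is an absolute constant $C_0$ with the following property. Let $O_1,\ldots,O_n$ be independent with common law $P$. Let $x=\sum_i\phi(O_i)\in\mathbb R^d$ and $y=\sum_i\zeta(O_i)\in\mathbb R$ have mean zero, with*

$$
|\phi_j|\le B,\quad|\zeta|\le B,\quad{\rm var}(x_j)\le1,\quad{\rm var}(y)=1,\quad|{\rm cov}(x_j,y)|\le\varrho .
$$

*Suppose that $t\ge\max(1,\log d)$, $\omega\ge1$ and $\omega^4t^3B\le1$, and put $r=C_0\omega t(B^{1/2}+\varrho)$. Then, for every Borel set $A$ and real $z$,*

$$
{\rm pr}(x\in A,\ y\le z)\le\{\Phi(z)+C_0/\omega\}\,{\rm pr}(x\in A^r)+C_0e^{-t}.
$$

*Proof.* Constants in this proof are absolute. We may assume that $\omega$ exceeds a large constant, since otherwise the claim is trivial for large $C_0$. Put $R=4\omega t$, so that $RB\le1/2$ and $R^3B\le64/\omega$.

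Independently of the data, draw $h$ from the density proportional to $e^{-|h|/\omega}$ on $[-R,R]$. Given $h$, construct $O_i^*$ independently for each $i$ as follows. With probability $1-\{h\zeta(O_i)\}_-$ set $O_i^*=O_i$. Otherwise draw $O_i^*$ from the law proportional to $(h\zeta)_+\,{\rm d}P$. Because $E(h\zeta)_+=E(h\zeta)_-$ for fixed $h$, the conditional law of $O_i^*$ is $(1+h\zeta)\,{\rm d}P$. Let $x^*$ and $y^*$ be the sums formed from the $O_i^*$.

For $f=\phi_j$ or $f=\zeta$, and given $h$, the differences $f(O_i^*)-f(O_i)$ are independent and bounded by $2B$. Their mean is $hE(f\zeta)$, and their second moment is at most $2|h|E(f^2|\zeta|)\le2RB/n$. By Bernstein's inequality and a union bound, outside an event of probability $Ce^{-t}$,

$$
|x^*-x|_\infty\le R\varrho+C(RBt)^{1/2}\le r/2,\qquad|y^*-y-h|\le C(RBt)^{1/2}\le C/\omega. \tag{A1}
$$

Outside a further event of probability $Ce^{-t}$, we have $|h|\le\omega t$ and $|y|\le2t$. Given $h$, the sum $\sum_i\zeta(O_i^*)^2$ has mean within $RB$ of one, variance at most $2B^2$ and terms at most $B^2$. Hence the event

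$$
\mathcal E=\Big\{|y^*|\le3\omega t,\ \Big|\sum_i\zeta(O_i^*)^2-1\Big|\le CRB\Big\}
$$

has probability at least $1-Ce^{-t}$. It depends only on the $O_i^*$.

On $\mathcal E$, uniformly in $|h|\le R$,

$$
\sum_i\log\{1+h\zeta(O_i^*)\}=hy^*-h^2/2+O(R^3B).
$$

By Bayes' formula, the density of $v=y^*-h$ given the $O_i^*$ is proportional to $\exp[-v^2/2+O\{(1+|v|)/\omega\}]$ on its support, an interval containing $[-\omega,\omega]$. This law is within $C/\omega$ of the standard normal law in total variation. Therefore

$$
\begin{aligned}
{\rm pr}(x\in A,\ y\le z)&\le{\rm pr}(x^*\in A^{r/2},\ \mathcal E,\ y^*-h\le z+C/\omega)+Ce^{-t}\\
&\le\{\Phi(z)+C/\omega\}\,{\rm pr}(x^*\in A^{r/2})+Ce^{-t}.
\end{aligned}
$$

Finally, (A1) gives ${\rm pr}(x^*\in A^{r/2})\le{\rm pr}(x\in A^r)+Ce^{-t}$. □

From now on, $O=(X,\Delta,Z,\xi_1,\xi_2)$ and $\delta=(kL/N)^{1/2}$. Let $\mathcal B_2$ be defined as $\mathcal B$ with $2k$ in place of $k$. Put $s_b(t)=E\{Y(t)e^{b^{\rm T}Z}\}$, and let $P_{b,t}$ be the law of $Z$ given $X\ge t$, tilted by $e^{b^{\rm T}Z}$. Among cases, $X$ has law $s_{\beta_0}(t)\,{\rm d}\Lambda_0(t)/\pi$, and $Z$ given $X=t$ has law $P_{\beta_0,t}$.

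Conditions 1 and 2 give $c\le s_b(t)\le C$ on $\mathcal B_2$, so $\Lambda_0(\tau)\lesssim\pi$. Define $J(g,b)=E\{{\rm cov}_{P_{b,X}}(g,Z)\mid\Delta=1\}$, and let $I(b)$ be this matrix for $g(z)=z$. Since $P_{b,t}$ dominates a constant multiple of the law of $Z$ given $X=\tau$,

$$
v^{\rm T}I(b)v\ge c|v|_2^2\qquad(b\in\mathcal B_2,\ |v|_0\le2k). \tag{A2}
$$

Let $\bar g(t)$ be the mean of $g$ under $P_{\beta_0,t}$, and define

$$
\Gamma_g=\frac1\pi\int_0^X\{g(Z)-\bar g(t)\}e^{\beta_0^{\rm T}Z}\,{\rm d}\Lambda_0(t),\qquad
\phi_a(g)=\Delta\{g(Z)-\bar g(X)\}-\frac{\pi}{\alpha_a}(1-\Delta)\xi_a\Gamma_g .
$$

Both are linear in $g$ and bounded by $C\sup|g|$.

Call a class of functions *small* if it is bounded by $C$ and has a $C/n$-net in the supremum norm with at most $e^{CkL}$ members. The classes used below are indexed by a bounded number of coordinates and, in a Lipschitz manner, by a bounded number of bounded scalars and vectors in $\mathcal B_2$. They are therefore small. In particular, with probability tending to one the components of $\hat g$ lie in a fixed small class.

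**Lemma A2.** *Let $\mathcal F$ be a small class bounded by $B$, and let $w$ be a function of $O$. Then*

$$
E\sup_{f\in\mathcal F,\,t}\Big|\frac1n\sum_iw_iY_i(t)f(O_i)-E\{wY(t)f\}\Big|\lesssim B\Big(\frac{kL\,Ew^2}{n}\Big)^{1/2}+\frac{E|w|}n .
$$

*The same holds with $I(X\le t)$ in place of $Y(t)$.*

*Proof.* Replace $\mathcal F$ by its net, which costs the last term, and symmetrize. Given the data, the indicators take at most $n+1$ patterns. The symmetrized supremum is thus a maximum of $(n+1)e^{CkL}$ absolute values of sub-Gaussian variables, each with variance proxy at most $B^2\sum_iw_i^2/n^2$. The usual maximal inequality and Jensen's inequality give the result. □

For the weights $\Delta/\pi$, $1-\Delta$ and $(1-\Delta)\xi_a/\alpha_a$, the bound is $O(B\delta+n^{-1})$.

**Lemma A3.** *For $a=1,2$, uniformly over $g$ in a small class and $b\in\mathcal B_2$,*

$$
N^{-1}\partial U_a(g,b)/\partial b^{\rm T}=-J(g,b)+O_{\rm p}(\delta), \tag{A3}
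$$

$$
N^{-1}U_a(g,\beta_0)=N^{-1}\sum_i\{\phi_a(g)(O_i)-E\phi_a(g)\}+O_{\rm p}\{\delta(\delta+\pi)\}. \tag{A4}
$$

*Proof.* By Lemma A2, $\alpha_a/\hat\alpha_a(t)=1+O_{\rm p}(\delta)$ uniformly in $t$, and all weighted risk-set averages are within $O_{\rm p}(\delta)$ of their population values. Minus the derivative of $U_a$ is the sum over cases of weighted risk-set covariances. Replacing these by their population values, and applying Lemma A2 with weight $\Delta/\pi$, gives (A3).

Next let $F_t=Y(t)\{g(Z)-\bar g(t)\}e^{\beta_0^{\rm T}Z}$, which has mean zero, and put

$$
G(t)=(n\alpha_a)^{-1}\sum_i(1-\Delta_i)\xi_{ai}F_t(O_i)-E\{(1-\Delta)F_t\}=O_{\rm p}(\delta).
$$

We have $E\{(1-\Delta)F_t\}=-E(\Delta F_t)=O(\pi)$ and $n^{-1}\sum_i\Delta_iF_t(O_i)=E(\Delta F_t)+O_{\rm p}(\pi\delta)$. Hence, uniformly in $t$,

$$
\bar g_a(\beta_0,t)-\bar g(t)=G(t)/s_{\beta_0}(t)+O_{\rm p}\{\delta(\delta+\pi)\}.
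$$

Condition on all the $\Delta_i$ and on the records of the noncases. Then $G$ is fixed and the failure times of the cases are independent. Their number is $N\{1+O_{\rm p}(\delta)\}$. The argument of Lemma A2, applied conditionally with $B=O_{\rm p}(\delta)$, gives

$$
N^{-1}\sum_i\Delta_iG(X_i)/s_{\beta_0}(X_i)=\pi^{-1}\int_0^\tau G\,{\rm d}\Lambda_0+O_{\rm p}(\delta^2).
$$

Substituting the definition of $G$ gives (A4). □

Let $\phi$ be $\phi_1(g)$ for $g(z)=z$, and put $x=N^{-1/2}\sum_i\{\phi(O_i)-E\phi\}$. This vector depends only on the first-stage data, and $|x|_\infty=O_{\rm p}(L^{1/2})$ by Bernstein's inequality. Let $K(b)$ be $E\{\log s_b(X)\mid\Delta=1\}$ minus its first-order Taylor polynomial at $\beta_0$. Its Hessian is $I(b)$. Define

$$
q_x(b)=N^{1/2}(b-\beta_0)^{\rm T}x-NK(b),\qquad D_x=\max_{\mathcal B}q_x-q_x,\qquad h(b)=N^{1/2}|b-\beta_0|_2 .
$$

**Lemma A4.** *Let $\omega\to\infty$ with $\omega^3\varepsilon_n\to0$, and put $M=\omega L^{1/2}$.*

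(i) *The event $\mathcal G=\{|x|_\infty\le M,\ {\rm dist}(D;D_x)\le\omega^3\varepsilon_n\}$ has probability tending to one.*

(ii) *If $|x|_\infty\le M$ and $|x^*-x|_\infty\le r=o(M)$, then ${\rm dist}(D_{x^*};D_x)\lesssim kMr$.*

(iii) *$D(\beta_0)=O_{\rm p}(kL)$, and $h(b)^2\lesssim D(b)+O_{\rm p}(kL)$ uniformly on $\mathcal B$.*

*Proof.* Suppose that $|x|_\infty\le M$ and that a function $q$ with $q(\beta_0)=0$ satisfies

$$
|q-q_x|+N^{-1/2}|\nabla q-\nabla q_x|_\infty\le e_n(kM^2+h^2)\quad\text{on }\mathcal B, \tag{A5}
$$

where $e_n\to0$. By (A2), $q_x\le(2k)^{1/2}Mh-ch^2$. Therefore

$$
\max(q,q_x)\le CkM^2-ch^2/2. \tag{A6}
$$

The maxima of $q$ and $q_x$ are thus attained where $h^2\lesssim kM^2$, and they differ by $O(e_nkM^2)$. Also $D_x\ge-q_x$, so $kM^2+h^2\lesssim kM^2(1+D_x)$. It follows that

$$
{\rm dist}(\max\nolimits_{\mathcal B}q-q;\,D_x)\lesssim e_nkM^2 .
$$

For $q=q_{x^*}$, (A5) holds with $e_n=Cr/M$, which proves (ii).

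Now take $q=\tilde\ell-\tilde\ell(\beta_0)$. The segment from $\beta_0$ to $b\in\mathcal B$ lies in $\mathcal B_2$. Along it, Lemma A3 gives

$$
N^{-1/2}|\nabla q-\nabla q_x|_\infty\le O_{\rm p}\{(kL)^{1/2}(\delta+\pi)\}+O_{\rm p}(k^{1/2}\delta)h(b).
$$

The difference $|q(b)-q_x(b)|$ is at most $(2k)^{1/2}h(b)$ times this bound. So (A5) holds with $e_n=O_{\rm p}\{k(\delta+\pi)\}$ for any $M\ge L^{1/2}$. Since $e_nkL=O_{\rm p}(\varepsilon_n)$, part (i) follows. Part (iii) follows from (A6) with $M=\max(|x|_\infty,L^{1/2})$, because $D(\beta_0)=\max_{\mathcal B}q$ and $D\ge-q$. □

For the population instrument $g$, let $\mu_g=E\{g(Z)\mid\Delta=0\}$ and

$$
\zeta=\phi_2(g)+(1-\Delta)(\xi_1-\alpha_1\xi_2/\alpha_2)\{g(Z)-\mu_g\},\qquad\Omega={\rm var}(\zeta)/\pi .
$$

The components of $\zeta$ and the entries of $\Omega$ are bounded. Define

$$
\sigma_S^2=u^{\rm T}J_{SS}^{-1}\Omega_{SS}J_{SS}^{-\rm T}u,\qquad a_S=J_{SS}^{-\rm T}u/\sigma_S,\qquad y_S=N^{-1/2}\sum_ia_S^{\rm T}\{\zeta_S(O_i)-E\zeta_S\},
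$$

so that ${\rm var}(y_S)=1$.

**Lemma A5.** *Uniformly over $1\le|S|\le k$, we have $|a_S|_1\lesssim k^{1/2}$ and $\max_j|{\rm cov}(x_j,y_S)|\lesssim k^{1/2}\pi$. On $\mathcal R\cap\{\hat S\neq\emptyset\}$,*

$$
W=\{y_{\hat S}+o_{\rm p}(1)\}\{1+o_{\rm p}(1)\}.
$$

*Proof.* We first show that

$$
v^{\rm T}Jv\ge c\,v^{\rm T}I(\beta_0)v\qquad(|v|_0\le k). \tag{A7}
$$

For the simple instrument, $J=I(\beta_0)$. For the efficient instrument, independent censoring implies that $P_{\beta_0,t}$ has density $1+O(\pi)$ relative to the law of $Z$ among cases. So $J$ and $I(\beta_0)$ are within $O(\pi)$ of ${\rm cov}(g,Z\mid\Delta=1)$ and ${\rm var}(Z\mid\Delta=1)$, respectively. Since $c(1)$ minimizes the second moment weighted by $1/(1+p)$,

$$
{\rm cov}(g,Z\mid\Delta=1)\succeq E\Big[\Big(\frac1{1+\theta p}-\frac1{1+p}\Big)\{Z-c(\theta)\}^{\otimes2}\,\Big|\,\Delta=1\Big]\succeq c\,{\rm var}(Z\mid\Delta=1).
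$$

Here we used $c\le p\le C$ and $1-\theta\ge c$. As $k\pi\to0$, (A7) follows from (A2).

Let $\Omega_1=E[\{g(Z)-\bar g(X)\}^{\otimes2}\mid\Delta=1]$, so that $\Omega\succeq\Omega_1$. The Cauchy–Schwarz inequality gives $(v^{\rm T}Jv)^2\le(v^{\rm T}\Omega_1v)\{v^{\rm T}I(\beta_0)v\}$. Together with (A2) and (A7), this shows that the singular values of $J_{SS}$ and $\Omega_{SS}$ are at least $c$. Hence $|a_S|_2\lesssim1$ and $|a_S|_1\lesssim k^{1/2}$.

Next we prove orthogonality. Write $\bar z$ and $\Gamma_z$ for $\bar g$ and $\Gamma_g$ when $g(z)=z$. Since $Z-\bar z(t)$ has mean zero under $P_{\beta_0,t}$,

$$
E[\Delta\{g(Z)-\bar g(X)\}\{Z-\bar z(X)\}^{\rm T}]=\pi E[\{g(Z)-\mu_g\}\Gamma_z^{\rm T}].
$$

Using $\xi_1\xi_2=0$, we obtain

$$
E(\zeta\phi^{\rm T})=\pi E[\{g(Z)-\mu_g\}\Gamma_z^{\rm T}]-\pi E[(1-\Delta)\{g(Z)-\mu_g\}\Gamma_z^{\rm T}]=O(\pi^2).
$$

Because $E\Gamma_g=0$, both $E\zeta$ and $E\phi$ are $O(\pi^2)$. Thus ${\rm cov}(\zeta,\phi)/\pi=O(\pi)$, which gives the covariance bound.

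It remains to expand $W$. Write $S=\hat S$ and $\nu=k^{1/2}N^{-3/8}$. Condition 4 gives $kL=o(N^{1/4})$ and $\delta\lesssim\nu$. On $\mathcal R$, Lemma A4(iii) gives $|\tilde\beta-\beta_0|_1=O_{\rm p}(\nu)$. Lemma A2 then gives $\sup|\hat g-g_S|_\infty=O_{\rm p}(\nu)$. The function $J(g,b)$ is Lipschitz in $g$ for the supremum norm and in $b$ for the $\ell_1$ norm. By (A3),

$$
\hat J/N=J_{SS}+O_{\rm p}(\nu),\qquad U^*(\tilde\beta)/N=U^*(\beta_0)/N-\{J(\tilde\beta-\beta_0)\}_S+O_{\rm p}(\nu^2).
$$

Apply (A4) with $g=\hat g$, and use $m_1/m_2=(\alpha_1/\alpha_2)\{1+O_{\rm p}(\delta)\}$ in the second term of $U^*$. In the resulting centred sum, replacing $\hat g$ by $g_S$ costs $O_{\rm p}(N\nu\delta)$, by Lemma A2 applied to the differences. Thus

$$
U^*(\beta_0)/N=N^{-1}\sum_i\{\zeta_S(O_i)-E\zeta_S\}+O_{\rm p}(\nu^2+\pi\delta).
$$

In particular $U^*(\tilde\beta)/N=O_{\rm p}(\nu)$. Since $k\nu\to0$, the matrix $\hat J/N$ has a bounded inverse, and $|\hat\beta-\tilde\beta_S|_1=O_{\rm p}(k\nu)$. Substituting in (1) gives

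$$
J_{SS}\{\hat\beta-\beta(S)\}=N^{-1}\sum_i\{\zeta_S(O_i)-E\zeta_S\}+O_{\rm p}(k\nu^2+\pi\delta).
$$

After multiplication by $N^{1/2}a_S^{\rm T}$, the remainder is $O_{\rm p}(k^{5/2}N^{-1/4}+kL^{1/2}\pi)=o_{\rm p}(1)$. Hence $N^{1/2}u^{\rm T}\{\hat\beta-\beta(S)\}/\sigma_S=y_S+o_{\rm p}(1)$.

Finally, put $w_i=\Delta_i+\xi_{1i}+\pi\xi_{2i}/\alpha_2$, so that $|\zeta(O_i)|_\infty\lesssim w_i$ and $\sum_iw_i^2=O_{\rm p}(N)$. Lemma A2, applied to the risk-set averages and to the sums over failure times in $\hat\zeta_i$, gives $|\hat\zeta_i-\zeta_S(O_i)|_\infty\le O_{\rm p}(\nu)w_i$ uniformly in $i$. One more application, with weight $w^2/\pi$, gives

$$
N^{-1}\sum_i\hat\zeta_i^{\otimes2}=\Omega_{SS}+O_{\rm p}(\nu+\pi).
$$

The relative $\ell_2$ error of $(\hat J/N)^{-\rm T}u$ as an estimate of $J_{SS}^{-\rm T}u$ is $O_{\rm p}(k\nu)$, and the eigenvalues of $\Omega_{SS}$ lie in $[c,Ck]$. Therefore $N\hat\sigma^2/\sigma_S^2=1+O_{\rm p}(k^{3/2}\nu+k\pi)=1+o_{\rm p}(1)$. □

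*Proof of Theorem* 1. Choose $\omega\to\infty$ with $\omega^3\varepsilon_n/\kappa_n\to0$. For each $S$, apply Lemma A1 to $x$, rescaled by a constant, and $y_S$. Take $t=2kL$. By Lemma A5 we may take $B=C(k/N)^{1/2}$ and $\varrho=Ck^{1/2}\pi$. Then $\omega^4t^3B\lesssim\omega^4\varepsilon_n^2\to0$, and the radius $r$, which is common to all $S$, satisfies

$$
r\lesssim\omega k^{3/2}L(N^{-1/4}+\pi),\qquad kMr\lesssim\omega^2\varepsilon_n .
$$

Consider two first-stage datasets in $\mathcal G$ whose vectors $x$ and $x^*$ are within $3r$ of each other. Passing from $D^*$ to $D_{x^*}$, then to $D_x$ and then to $D$, Lemma A4 gives ${\rm dist}(D^*;D)\lesssim\omega^3\varepsilon_n$. This is less than $\kappa_n$ for large $n$. So if the selection is decisive at one of the datasets, both select the same model.

Let $A_S$ be the closure of the set of values taken by $x$ on $\mathcal G\cap\mathcal R\cap\{\hat S=S\}$. The preceding paragraph shows that the sets $A_S^r$ are disjoint. It also shows that any dataset in $\mathcal G$ with $x\in A_S^r$ selects $S$. Hence

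$$
\sum_{S\in\mathcal A}{\rm pr}(x\in A_S^r)\le{\rm pr}(\hat S\in\mathcal A)+{\rm pr}(\mathcal G^c).
$$

There are at most $e^{kL}$ models. By Lemma A1,

$$
\begin{aligned}
{\rm pr}(\mathcal R,\ \hat S\in\mathcal A,\ y_{\hat S}\le z)&\le{\rm pr}(\mathcal G^c)+\sum_{S\in\mathcal A}{\rm pr}(x\in A_S,\ y_S\le z)\\
&\le\Phi(z)\,{\rm pr}(\hat S\in\mathcal A)+2\,{\rm pr}(\mathcal G^c)+C_0/\omega+C_0e^{-kL}.
\end{aligned}
$$

By Lemma A5 there is a sequence $e_n\to0$ such that, on $\mathcal R$ and outside an event of vanishing probability, $W\le z$ implies $y_{\hat S}\le z+e_n(1+|z|)$. Since $\Phi\{z+e_n(1+|z|)\}-\Phi(z)\to0$ uniformly in $z$, (2) follows. Replacing $u$ by $-u$ gives the result for $-W$. Adding ${\rm pr}(\mathcal R^c,\hat S\in\mathcal A)$ to the bound for each tail gives (3). □

*Proof of Theorem* 2. We adapt the isolation lemma of Mulmuley et al. (1987), using exponential noise as in the noisy-maximum argument of differential privacy (Dwork & Roth, 2014). Put $F_j=\eta_n(2L-E_j)$. With probability at least $1-de^{-2L}$, all $F_j$ lie in $[0,2L\eta_n]$. This proves the first assertion.

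Condition on the data and on all $F_l$ with $l\ne j$. There is then a threshold $t_j$ such that, almost surely, $j\in\hat S$ exactly when $F_j<t_j$. If the best two models in (5) differ in coordinate $j$, the gap between their values is $|F_j-t_j|$. The logarithm of the distribution function of $F_j$ is Lipschitz with constant $1/\eta_n$. Hence, for $e>0$,

$$
{\rm pr}({\rm gap}\le e)\le\sum_j{\rm pr}(|F_j-t_j|\le e)\le2\sinh(e/\eta_n)\sum_j{\rm pr}(j\in\hat S)\le2k\sinh(e/\eta_n). \tag{A8}
$$

Choose $\kappa_n$ with $\varepsilon_n/\kappa_n\to0$ and $k\psi_n\kappa_n/\eta_n\to0$. By (4) and Lemma A4(iii), uniformly over $b\in\mathcal B$ and deviances $D^*$ with ${\rm dist}(D^*;D)\le\kappa_n$,

$$
D^*(b)+{\rm pen}(b)-D^*(\beta_0)-{\rm pen}(\beta_0)\ge D(b)/4-O_{\rm p}(\psi_n).
$$

Thus every $b$ that comes within one of the infimum of the criterion in (5), formed with $D$ or with any such $D^*$, satisfies $D(b)=O_{\rm p}(\psi_n)$. At these points $|D^*-D|=O_{\rm p}(\kappa_n\psi_n)$. So, with the $F_j$ held fixed, $D^*$ can select a different model only if the gap is $O_{\rm p}(\kappa_n\psi_n)$. By (A8) this has probability tending to zero.

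Also $D(\tilde\beta)=O_{\rm p}(\psi_n)=o_{\rm p}(N^{1/4})$, because $\psi_n\varepsilon_n\to0$. Hence ${\rm pr}(\mathcal R)\to1$. Given the $F_j$, (5) defines a selection rule. Since (3) is uniform over rules, averaging it over the $F_j$ completes the proof. □

*Proof of Theorem* 3. Let $E_0$ denote expectation under the law of $Z$, and $E_1$ expectation under the limiting law among cases, so that $E_1(f)=r_1E_0(pf)$. Then $E_1(f_v)=E_0(pf_v)=0$. Define

$$
V_1=\{\Delta-(1-\Delta)\xi_1p\}f_1,\qquad V_2=\{\Delta-(1-\Delta)(\xi_1+\xi_2)\theta p\}f_\theta .
$$

Using $(1+vp)f_v=Z_S-c(v)$ and $\theta(r_1+r_2)=r_1$, we find

$$
{\rm var}(V_1)/\pi\to H(1),\qquad{\rm var}(V_2)/\pi\to H(\theta),\qquad{\rm cov}(V_1,V_2)/\pi\to H(1). \tag{A9}
$$

For $g=f_\theta-f_1$ we have $\bar g(t)\to0$ and $\mu_g\to c(1)-c(\theta)$, and $\Gamma_g\to r_1pg$ for noncases. Moreover,

$$
g+c(\theta)-c(1)=pf_1-\theta pf_\theta,\qquad(1+p)g+c(\theta)-c(1)=(1-\theta)pf_\theta .
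$$

Considering the cases and the noncases of each subcohort in turn gives $\zeta_S=V_2-V_1+o(1)(\Delta+\xi_1+\xi_2)$. So both $\Omega_{SS}$ and $J_{SS}$ converge to $J_*=H(\theta)-H(1)$. Part (i) follows from the last line of the proof of Lemma A5.

For (ii), put $h=sJ_*^{-1}u/\sigma^2$, so that $u^{\rm T}h=s$ and $h^{\rm T}J_*h=s^2/\sigma^2$. To define the alternative, multiply the hazard by $\exp[N^{-1/2}h^{\rm T}\{Z_S-c(\theta)\}]$ and the covariate density by $1-N^{-1/2}\theta p\,h^{\rm T}f_\theta$. The latter factor has mean one. For large $n$, Conditions 1–4 still hold with adjusted constants.

Allow the test to observe all covariates on both subcohorts. For a measured subject the likelihood ratio is $1+N^{-1/2}\{h^{\rm T}V_2+o(1)\}$. For an unmeasured subject it is $1+O(\pi N^{-1/2})$. These ratios have mean one. Let

$$
G_1=N^{-1/2}\sum_i(V_{1i}-EV_1),\qquad G_2=N^{-1/2}\sum_i\{V_{2i}-V_{1i}-E(V_2-V_1)\}.
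$$

By (A9) and the Lindeberg theorem, $G_1$ and $G_2$ converge to independent centred normal vectors with variances $H(1)$ and $J_*$. Expanding the logarithms shows that the loglikelihood ratio of the sample is

$$
\{h^{\rm T}G_1-h^{\rm T}H(1)h/2\}+\{h^{\rm T}G_2-h^{\rm T}J_*h/2\}+o_{\rm p}(1). \tag{A10}
$$

The two sequences of distributions are therefore contiguous, and the likelihood ratios are uniformly integrable (van der Vaart, 1998, Ch. 6).

Write $f_1(Z)=QZ+{\rm constant}$. With $e_j$ the $j$th coordinate vector, put

$$
\hat x_j=\{D(\beta_0-N^{-1/2}e_j)-D(\beta_0+N^{-1/2}e_j)\}/2 .
$$

Lemma A3 gives $\hat x=x+o_{\rm p}(1)$. Since $\phi_1(f_1)=V_1+o(1)(\Delta+\xi_1)$, we have $Q\hat x=G_1+o_{\rm p}(1)$. For a fixed $\varrho>0$, let the rule select $S$ if $|Q\hat x|_\infty\le\varrho$, and the empty model otherwise.

The probability of selecting $S$ has a positive limit. The deviances defining $\hat x$ are $O_{\rm p}(1)$, the limit law of $|G_1|_\infty$ is continuous, and $\kappa_n\to0$. So the selection is decisive with probability tending to one. When $S$ is selected, $D(\tilde\beta)\le D(\beta_0)=O_{\rm p}(1)$. By mutual contiguity, the stated properties of the rule also hold under the alternative.

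Given a sequence of tests, pass to a subsequence along which the test function converges in law jointly with $(G_1,G_2)$. On the limiting selection event, the first term of (A10) varies by at most $2\varrho|h|_1$, and $G_2$ is independent of that event. The Neyman–Pearson lemma applied to the second term bounds the limiting conditional power by

$$
e^{2\varrho|h|_1}\,\Phi\{(h^{\rm T}J_*h)^{1/2}-z_\gamma\}=e^{2\varrho|h|_1}\,\Phi(s/\sigma-z_\gamma).
$$

Taking $\varrho$ small enough proves (ii). □
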